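# Can a Strategyproof Rule Represent Minorities Better than Limited Voting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limited Voting (LV) lets every voter name at most $l$ candidates and elects the $k$ who are named most often. A cohesive minority is sure of a seat under LV only if it exceeds a fraction $l/(k+l)$ of the electorate, whereas proportional rules ask for only $1/k$. We show that, for short ballots, almost all of this gap is forced by strategyproofness. Suppose there are more than $k$ candidates and at least $100(k+1)^3$ voters. Then every deterministic, weakly efficient, strategyproof rule for these ballots can leave a fraction $l/(k+O(l\log(k+1)))$ of the voters unrepresented, although they all name the same single candidate. Hence LV is asymptotically optimal among such rules when $l=o(k/\log k)$. It is also within a factor five of optimal for every $l\le k$. For ballots of exactly $l$ names, we prove asymptotic optimality when $l=o(\sqrt{k/\log k})$, assuming at least $k+l$ candidates and a Pareto condition. None of the lower bounds assumes anonymity or neutrality.

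## 1 Introduction

Limited Voting (LV) combines a restriction on ballots with a way of counting them. Ballots carry a limited number $l$ of names, and the $k$ seats go to the candidates with the highest totals. Venema-Los, Christoff and Grossi [10] asked whether its use in practice can be justified on grounds of representation. They found that it can improve on approval voting when voters are organized in parties, and that it fails the standard proportionality axioms. They also considered counting the same limited ballots by other rules, such as proportional approval voting (PAV). In this paper we ask how much representation any other count can add, if voters are still to have no reason to lie.

**Motivation.** A different count can protect smaller groups, but it may invite manipulation.

**Example 1.** Let $k=4$ and $l=2$, and let sixteen voters vote as follows.

| Ballot | $\{a,b\}$ | $\{c,d\}$ | $\{a,d\}$ | $\{e\}$ |
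|---|---|---|---|---|
| Voters | 5 | 5 | 2 | 4 |

LV elects $\{a,b,c,d\}$, so a quarter of the voters get none of the four seats. PAV elects $e$ and leaves out $b$ or $c$, say $b$. But if one $\{a,b\}$-voter now names only $b$, then PAV leaves out $c$ instead, and she gets both her candidates.

Under LV, a voter whose approval set fits on the ballot never gains in this way. For $l=1$ this comes at no cost, since every group larger than $1/(k+1)$ of the electorate is protected. For larger $l$, the fraction rises to $l/(k+l)$, which is about $l$ times as much when $k$ is large. Peters [8] showed that strategyproofness rules out a guarantee at $1/k$. That leaves open whether a strategyproof rule could protect, say, all groups of size $2/k$, whatever the ballot limit.

**Contribution.** We show that, for short ballots, LV is essentially the best possible. Our lower bounds concern deterministic strategyproof rules, more than $k$ candidates and at least $100(k+1)^3$ voters. Let $\theta(f)$ be the largest fraction of the electorate that can agree on a candidate and be left unrepresented by the rule $f$. Our main result (Theorem 4) is that every weakly efficient such rule for ballots of at most $l$ names satisfies
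$$\theta(f)\ \ge\ \frac{l}{k+\gamma\, l\ln(k+1)},\qquad\text{while}\qquad \theta(\mathrm{LV})\le\frac{l}{k+l}.$$
Here $\gamma$ is an absolute constant. So the best such count is worth no more than adding $O(l\log k)$ seats to LV.

We first show that LV is within a factor five of optimal for every $l\le k$, already on party-list profiles (Section 4). We then prove the main result (Section 5). Its proof shows that, on a suitable random profile, the supporters of a losing candidate cannot elect that candidate even by deviating together. Section 6 treats ballots of exactly $l$ names, the model of [10]. There we need $k+l$ candidates and a Pareto condition, and we obtain asymptotic optimality for $l=o(\sqrt{k/\log k})$. Finally, Section 7 shows that LV can be beaten when ballots are long or voters are few.

## 2 Related work

The calculation of how many voters can secure a seat under LV goes back to Dodgson [5]. The fraction $l/(k+l)$ is known as its threshold of exclusion; see Janson [6]. The analysis in [10] compares LV with particular rules and studies a game between parties. Here we compare LV with all strategyproof rules that meet an efficiency condition.

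The closest result is due to Peters [8]. For $k\ge3$, more than $k$ candidates and a number $n$ of voters divisible by $k$, no weakly efficient strategyproof rule guarantees a seat to every one-candidate party with $n/k$ voters. The resulting lower bound of $1/k$ does not grow with the ballot size. Our bound is larger by a factor of about $l$. However, Peters needs only manipulations that drop candidates, while we allow arbitrary misreports, so neither theorem contains the other.

Delemazure et al. [4] prove an impossibility at $1/k$ for anonymous party-approval rules. Lackner and Skowron [7] single out approval voting by its strategic properties within a class of scoring rules. Sinay and Gonen [9] trade approximate representation against the information needed for safe manipulation, for a family of Thiele rules. We know of no published lower bound for arbitrary strategyproof rules in terms of the ballot limit.

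We take three devices from [8]: working with $k+1$ candidates, copying voters, and letting a loser's opponents name all of that loser's rivals. We also use option sets [2] and the configuration model for random graphs [3].

## 3 Preliminaries

There is a set $N$ of $n$ voters, a set $C$ of $m$ candidates, a committee size $k<m$ and a ballot limit $1\le l\le k$. Except in Section 6, a *ballot* is a nonempty set of at most $l$ candidates. A *profile* is a tuple $A=(A_i)_{i\in N}$ of ballots. It is *party-list* if any two of its ballots are equal or disjoint. A *rule* $f$ maps each profile to one committee of $k$ candidates. LV elects the $k$ candidates named on most ballots, and breaks ties by a fixed order.

**Definition 1 (Strategyproofness).** A rule $f$ is *strategyproof* if $|f(A)\cap A_i|\ge |f(A')\cap A_i|$ whenever $A'$ differs from $A$ only in the ballot of voter $i$.

This requires nothing for voters whose approval set does not fit on the ballot, which only strengthens our lower bounds.

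**Definition 2 (Efficiency).** A rule is *weakly efficient* if it elects only named candidates whenever at least $k$ candidates are named. It *respects dominance* if, whenever the voters naming $c$ form a proper subset of those naming $d$, it does not elect $c$ without $d$.

The second condition implies the first.

**Definition 3 (Threshold).** A group $G\subseteq N$ is *excluded* at $A$ if its ballots have a candidate in common and none of them meets $f(A)$. The *threshold* $\theta(f)$ is the largest value of $|G|/n$ over all profiles and excluded groups, or $0$ if there is no such group.

Justified representation says exactly that $\theta(f)<1/k$. PAV satisfies it [1]. The following facts about LV are standard.

**Proposition 1.** *LV is strategyproof and respects dominance. Moreover, $\theta(\mathrm{LV})\le l/(k+l)$, with equality if $k+l$ divides $n$.*

*Proof.* Any ballot can be turned into the truthful one by adding approved names and deleting unapproved ones. Each step can only swap the added candidate in or the deleted candidate out, so it never hurts the voter. Dominance is immediate.

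If $s$ voters are excluded, their common candidate has at least $s$ votes. Every winner then has at least $s$ votes from the other voters, so $ks\le l(n-s)$. For equality, arrange the first $k$ candidates of the tie-breaking order in a cycle. Let $k$ voters name the $k$ rotations of an interval of length $l$, and let $l$ voters name one further candidate. Copy this profile $n/(k+l)$ times. ∎

**Lemma 2.** *Let $f$ be strategyproof. If $A'$ differs from $A$ only in the ballots of voters who all cast $B$ in $A$, then $|f(A')\cap B|\le|f(A)\cap B|$.*

*Proof.* Change these ballots one at a time and apply strategyproofness at each step. ∎

Throughout, $K=k+1$ and $D$ is a fixed set of $K$ candidates. A profile is *confined* if the union of its ballots is exactly $D$. At a confined profile, a weakly efficient rule elects all of $D$ except one candidate, the *loser* $F(A)$. Lemma 2 then gives:

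> **(★)** Let $A$ and $A'$ be confined, and let them differ only in the ballots of voters who all cast $B$ in $A$. If $F(A)\in B$, then $F(A')\in B$.

In particular, voters who name only the loser cannot change the loser.

## 4 Party-list elections

We begin with a bound that holds for every ballot limit.

**Proposition 3.** *Let $n\ge100K^3$, and let $f$ be strategyproof and weakly efficient. At some party-list profile, $f$ excludes a fraction at least $\frac{l}{5(k+l)}$ of the voters, all of whom name the same single candidate.*

*Proof.* Partition $D$ into $q=\lceil K/l\rceil\le (k+l)/l$ parties of at most $l$ candidates. Split the voters as evenly as possible into $q$ groups, and let each group name its own party. Let $X$ be the party of the loser, and $G$ its group. If $|X|=1$, then $G$ is excluded and we are done. Otherwise we change only the ballots of $G$, to subsets of $X$ that together cover $X$. By (★), the loser stays in $X$.

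For each $d\in X$, let one member of $G$ cast $\{d\}$. The number $n'$ of remaining members satisfies
$$n'\ge n/q-K\ge0.99\,n/q\ge99K^2 .$$
Let them draw nonempty subsets of $X$ independently and uniformly. Fix a candidate $c$ who loses with probability at least $1/K$.

We modify these $n'$ voters one at a time. A modified voter whose draw contains $c$ casts either $\{c\}$ or $X\setminus\{c\}$, by a fair coin. Other draws are kept. We claim that no modification lowers the probability that $c$ loses.

Condition on all other ballots, and on the voter's draw containing $c$. Let $O$ be the set of losers that she can obtain with nonempty subsets of $X$. If $c\notin O$ or $O=\{c\}$, the modification does not affect whether $c$ loses. Otherwise, take $d\in O\setminus\{c\}$.

- Before the modification, (★) shows that $c$ loses only if her ballot contains $d$. This has probability $1/2$.
- After it, she casts $X\setminus\{c\}$ with probability $1/2$. This ballot makes $c$ lose, since otherwise (★) would give $O\subseteq X\setminus\{c\}$.

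This proves the claim.

In the end, each of the $n'$ voters casts $\{c\}$ independently with probability above $1/4$. By Hoeffding's inequality, fewer than $0.205\,n'$ do so with probability at most
$$\exp(-2\cdot0.045^2\,n')\le \exp(-0.4K^2)<1/K.$$
So at some profile $c$ loses while at least $0.205\,n'\ge n/(5q)$ voters cast $\{c\}$.

No other ballot at this profile contains $c$. Let the members of $G$ who do not name $c$ switch to $X\setminus\{c\}$, one at a time. As in the second item above, $c$ remains the loser. The resulting profile is party-list. ∎

## 5 General elections

On general profiles, the constant factor disappears when ballots are short.

**Theorem 4.** *There is an absolute constant $\gamma$ such that the following holds for all $1\le l\le k<m$ and $n\ge100(k+1)^3$. Every strategyproof and weakly efficient rule $f$ satisfies*
$$\theta(f)\ge\frac{l}{k+\gamma\,l\ln(k+1)}.$$
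*The excluded voters can be taken to name one and the same candidate, and no other.*

We will start from a profile in which every candidate of $D$ is named by a fraction of almost $l/K$ of the voters. One of these candidates loses. We then want all of the loser's supporters to delete their other names without changing the outcome. We first describe what can prevent this, and then show that a random profile avoids every such obstacle with positive probability.

### 5.1 Critical sets

Let $g$ be a positive integer, to be chosen later. Form $g$ disjoint *blocs* of $\lfloor (n-K)/g\rfloor$ voters each. At least $K$ voters remain; give them fixed ballots whose union is $D$. Members of a bloc always cast the same ballot. Thus a tuple $x=(x_1,\dots,x_g)$ of ballots inside $D$ describes a confined profile.

Let $c=F(x)$. For a set $S$ of blocs that name $c$, let $x^S$ be obtained from $x$ by replacing their ballots with $\{c\}$.

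**Definition 4 (Critical set).** A set $S$ of blocs naming $c=F(x)$ is *critical at $x$* if $F(x^S)\ne c$, but $F(x^{T})=c$ for every proper subset $T$ of $S$.

If no set is critical at $x$, then $c$ still loses after all blocs naming $c$ have switched to $\{c\}$. The next lemma says that the ballots of a critical set share two names, and that these names can be predicted without looking at those ballots.

**Lemma 5.** *Let $S$ be a nonempty set of blocs, and let $y$ specify the ballots of the other blocs. There is a pair $\pi(S,y)$ of distinct candidates in $D$ such that, whenever $x$ extends $y$ and $S$ is critical at $x$,*
$$\pi(S,y)\subseteq x_i\quad\text{for all } i\in S.$$

*Proof.* We may assume that $S$ is critical at some $x$ extending $y$. Put $c=F(x)$ and $d=F(x^S)$, so that $c\ne d$. For each $i\in S$, we have $F(x^{S\setminus\{i\}})=c\in x_i$. Applying (★) to bloc $i$ gives $d\in x_i$. Hence every ballot in $S$ contains $\{c,d\}$.

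Suppose first that $S=\{i\}$. Let $O$ be the set of losers that bloc $i$ can obtain against $y$ with ballots inside $D$. This set depends only on $S$ and $y$, and it contains $c$ and $d$. By (★), it is contained in the ballot of bloc $i$ whenever $S$ is critical. Any two elements of $O$ can therefore serve as $\pi(S,y)$.

Now suppose that $|S|\ge2$. Let $S$ also be critical at another extension $x'$ of $y$, and put $c'=F(x')$. Take distinct $i,j\in S$, and let $z$ be any extension of $y$ with $z_i=x_i$ and $z_j=x'_j$.

The profile $z$ arises from $x^{S\setminus\{i\}}$ by changing only ballots equal to $\{c\}$. So (★) gives $F(z)=c$. It also arises from $(x')^{S\setminus\{j\}}$ by changing only ballots equal to $\{c'\}$. So $F(z)=c'$.

Therefore $c=c'$, and hence $x^S=(x')^S$. Both $c$ and $d$ thus depend only on $S$ and $y$, and we take $\pi(S,y)=\{c,d\}$. ∎

### 5.2 Dealing the ballots

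We need random ballots under which all candidates receive nearly equal support, while any one ballot is hard to predict from the others. We obtain them by dealing cards and leaving a small stock undealt.

*Proof of Theorem 4.* Put $u=(l\ln K)/K$ and $\gamma_0=15000$. We prove the theorem with $\gamma=20\gamma_0$; the constant has not been optimized.

If $\gamma_0u>1/2$, then $5(k+l)\le10K<\gamma\,l\ln K$, and Proposition 3 suffices. So assume $\gamma_0u\le1/2$, which implies $K/l\ge20000$. Set
$$w=\lceil\ln K\rceil,\qquad t=8w,\qquad g=\Big\lfloor\frac{K^2}{512\,l^2}\Big\rfloor,\qquad R=\Big\lceil\frac{gl}{K}\Big\rceil+w .$$
Then
$$9\le w\le2\ln K,\qquad g\ge \frac{K^2}{1024\,l^2},\qquad Rl\le \frac K{512}+3l\ln K\le K.$$

Take a deck of $KR$ distinguishable cards, with $R$ cards bearing the name of each candidate in $D$. Shuffle it uniformly and deal a *hand* of $l$ cards to each of the $g$ blocs. The ballot $x_i$ is the set of names in hand $i$. The remaining $P=KR-gl$ cards form the *stock*, and
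$$wK\le P<(w+1)K.$$

*Step 1: most deals are regular.* Call a deal *regular* if every candidate occurs in more than $R-t$ hands, and every two candidates occur together in fewer than $t$ hands.

Reveal the positions of the cards of a candidate $a$ one by one. Call a card *wasted* if it lies in the stock, or in a hand that contains an earlier $a$-card. The number of hands containing $a$ is $R$ minus the number of wasted $a$-cards. Next reveal the cards of another candidate $b$, and call such a card *shared* if it lies in a hand containing $a$.

At each step at least $KR-2R$ positions are free, and at most $P+Rl$ of them would make the card wasted or shared, respectively. The conditional probability of this is therefore at most
$$\frac{(w+2)K}{(K-2)R}\le\frac{2w}{R}.$$
Hence the probability of at least $t$ wasted $a$-cards is at most
$$\binom Rt\Big(\frac{2w}{R}\Big)^t\le\Big(\frac{2\mathrm e w}{t}\Big)^t=\Big(\frac{\mathrm e}4\Big)^{8w}\le K^{-3}.$$
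The same bound holds for at least $t$ shared $b$-cards. There are at most $K^2$ candidates and unordered pairs in total. So the deal is regular with probability at least $1-1/K$.

*Step 2: a given set is rarely critical.* Fix a set $S$ of $s\ge1$ blocs, and condition on the hands of all other blocs. This fixes the pair $\{a,b\}=\pi(S,y)$ of Lemma 5. It also fixes the $P+sl$ *remaining* cards, which are placed uniformly in the stock and the hands of $S$.

Suppose that the deal is regular and $S$ is critical. Then every hand in $S$ contains both $a$ and $b$, so $l\ge2$ and $s<t$. All but $s$ of the remaining $a$-cards are wasted. Hence there are fewer than $2t$ remaining $a$-cards, and likewise fewer than $2t$ remaining $b$-cards.

These two counts are fixed by the conditioning. If either is at least $2t$, the event in question has conditional probability zero. Otherwise, there are at most $(2tl)^{2s}$ ways to assign to each hand in $S$ an $a$-card, a $b$-card and their two positions. Each assignment is realized with probability at most $(P+sl-2s+1)^{-2s}\le P^{-2s}$. In both cases,
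$$\Pr[\text{the deal is regular and $S$ is critical}]\le\Big(\frac{2tl}{P}\Big)^{2s}\le\Big(\frac{256\,l^2}{K^2}\Big)^{s}.$$

*Step 3: conclusion.* Summing over all nonempty sets $S$ gives at most
$$\Big(1+\frac{256\,l^2}{K^2}\Big)^{g}-1\le \mathrm e^{1/2}-1<0.65 .$$
Since $0.65+1/K<1$, some regular deal has no critical set.

Its loser $c$ is named by more than $R-t\ge gl/K-7w$ blocs. Let all of them switch to $\{c\}$. Then $c$ still loses, so these blocs are excluded. Each bloc has at least $(n-K-g)/g$ voters, and therefore
$$\theta(f)\ge\frac lK\Big(1-\frac{7wK}{gl}\Big)\Big(1-\frac{K+g}{n}\Big).$$
Here $7wK/(gl)\le14336\,u$ and $(K+g)/n\le1/K\le u$. As $\gamma_0u\le1/2$, we obtain
$$\theta(f)\ge\frac lK(1-\gamma_0u)\ge\frac{l}{K(1+2\gamma_0u)}\ge\frac{l}{k+\gamma\,l\ln K}.\qquad∎$$

Together with Proposition 1, this determines the best threshold asymptotically.

**Corollary 6.** *Let $k\to\infty$ with $l=o(k/\log k)$, $m>k$ and $n\ge100(k+1)^3$. The smallest threshold of a strategyproof and weakly efficient rule is*
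$$(1-o(1))\,\frac{l}{k+l}.$$

In this range, then, strategyproofness multiplies the group size required by justified representation by $(1-o(1))\,l$, and LV attains this factor.

**Remark 1.** Weak efficiency was used only to define the loser, so it is unnecessary when $m=k+1$. Also, among the committees $D\setminus\{c\}$, a voter gains only by obtaining a proper superset of her approved winners. Proposition 3 and Theorem 4 therefore hold under the weaker *superset-strategyproofness* of [8], which forbids only gains of that kind.

## 6 Ballots of fixed size

In the model of [10], every ballot has exactly $l$ names. Definitions 1–3 and Lemma 2 carry over, and LV still has threshold at most $l/(k+l)$. However, voters can no longer shorten their ballots. We will let them fill the free places with candidates from outside $D$.

**Theorem 7.** *Let $m\ge k+l$ and $n\ge100K^3$. Every strategyproof rule $f$ for ballots of exactly $l$ names that respects dominance satisfies*
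$$\theta(f)\ge\frac lK\bigg(1-4l\sqrt{\frac{\ln(3K)}{K}}\bigg).$$
*In particular, LV is asymptotically optimal among these rules if $l=o(\sqrt{k/\log k})$.*

Fix a set $J\subseteq C\setminus D$ of $l-1$ candidates, and write $B_c=J\cup\{c\}$ for $c\in D$. Form blocs and fixed voters as in Section 5.1, now with ballots of size $l$. We need one observation.

> **(†)** If every bloc casts $B_c$ or a subset of $D$, and $c$ is not elected, then the committee is $D\setminus\{c\}$.

Indeed, some fixed voter names $c$ and nobody outside $D$. So the supporters of any candidate outside $D$ form a proper subset of those of $c$, and that candidate is not elected either.

For a tuple $x$ of ballots inside $D$ with loser $c$, we now define $x^S$ by replacing the ballots in $S$ with $B_c$. A set $S$ of blocs naming $c$ is *critical at $x$* if it is inclusion-minimal with $c\in f(x^S)$.

**Lemma 8.** *Let $S$ be a nonempty set of blocs, and let $y$ specify ballots inside $D$ for the other blocs. There are $a\in D$ and $M\subseteq D\setminus\{a\}$ with $|M|\le l$ such that, whenever $x$ extends $y$ and $S$ is critical at $x$, every ballot $x_i$ with $i\in S$ contains $a$ and meets $M$.*

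*Proof.* We may assume that $S$ is critical at some extension $x$ of $y$. Let $c=F(x)$ and $M_c=D\setminus f(x^S)$. The set $M_c$ depends only on $S$, $y$ and $c$, and it does not contain $c$. Weak efficiency gives $f(x^S)\subseteq D\cup J$, so $|M_c|\le l$.

For $i\in S$, minimality and (†) give $f(x^{S\setminus\{i\}})=D\setminus\{c\}$. This committee contains $l-1$ members of $x_i$. By Lemma 2, $f(x^S)$ contains no more than that, so $x_i$ meets $M_c$. If $c$ is the same for all extensions at which $S$ is critical, we take $(a,M)=(c,M_c)$.

This is always the case when $|S|\ge2$. At $x^{S\setminus\{i\}}$, the blocs casting $B_c$ have no winner. By Lemma 2, $c$ stays unelected however they change their ballots. The profile $z$ from the proof of Lemma 5 then shows that any two such extensions have the same loser.

It remains to consider $S=\{i\}$, when two such extensions have different losers $c$ and $c'$. Bloc $i$ can then obtain either loser against $y$. By (★), its ballot contains both whenever $S$ is critical. We take $(a,M)=(c,\{c'\})$. ∎

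*Proof of Theorem 7.* We may assume that the stated bound is positive, so $K>16l^2$. Let $g=\lfloor K^2/(2l^3)\rfloor$, which is at least $K^2/(3l^3)$. Let the blocs draw $l$-subsets of $D$ independently and uniformly.

One such ballot contains a given candidate $a$ and meets a given set of at most $l$ other candidates with probability at most $l^3/K^2$. By Lemma 8, a set $S$ is critical with probability at most $(l^3/K^2)^{|S|}$. So some set is critical with probability at most
$$(1+l^3/K^2)^g-1<0.65.$$

The number of blocs naming a given candidate is binomial, with mean $\mu=gl/K\ge K/(3l^2)$. Put $\eta=3l\sqrt{\ln(3K)/K}$. By the Chernoff bound, this number falls below $(1-\eta)\mu$ with probability at most $\exp(-\eta^2\mu/2)\le1/(3K)$.

As $0.65+1/3<1$, there is a profile without critical sets at which every candidate in $D$ is named by at least $(1-\eta)\mu$ blocs. Let all blocs that name its loser $c$ switch to $B_c$. Then $c$ stays unelected, and by (†) these blocs are excluded. Hence
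$$\theta(f)\ge(1-\eta)\,\frac lK\Big(1-\frac{K+g}{n}\Big)\ge\frac lK\Big(1-\eta-\frac1K\Big),$$
which implies the stated bound. ∎

## 7 When LV can be beaten

We return to ballots of at most $l$ names. The next result shows that Corollary 6 needs some restriction on $l$, and some restriction on $n$.

**Proposition 9.** *Let $m=k+1\ge3$.*

1. *For every $l$ and $n$, some strategyproof and weakly efficient rule has threshold at most $1/3$.*
2. *If $l=2$ and $n<2(k+1)/3$, some strategyproof and weakly efficient rule has threshold $0$.*

*Proof.* Both rules leave out an unnamed candidate if there is one. In that case every voter gets all her candidates. If all candidates are named, a deviation that leaves someone unnamed causes one of the deviator's own candidates to be left out. So it suffices to define the rules, and to check deviations, on profiles at which all candidates are named.

(1) Fix three candidates $a_0,a_1,a_2$, with indices taken modulo $3$. A ballot that meets them in exactly $\{a_j\}$ or $\{a_j,a_{j+1}\}$ gives $2,1,0$ points to $a_j,a_{j+1},a_{j+2}$, respectively. Other ballots give no points. Leave out the one of the three with the lowest total, breaking ties by a fixed order.

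Write $p_j$ for the total of $a_j$. A truthful voter of either type maximizes her contribution to each of
$$p_j-p_{j+1},\qquad p_j-p_{j+2},\qquad p_{j+1}-p_{j+2}.$$
So the first type cannot save $a_j$ by lying, and the second cannot shift the loss to $a_{j+2}$. Voters who name none or all of the three are indifferent.

An excluded group consists of voters casting $\{a_j\}$, where $a_j$ is left out. If there were $s>n/3$ of them, then $p_j-p_{j+2}\ge2s-(n-s)>0$, a contradiction.

(2) Give each candidate one unit of weight, divided equally among the ballots that name that candidate. Since $k+1>3n/2$, some ballot receives more than $3/2$. It must consist of two candidates named by nobody else. Leave out one of these two. Only this voter is affected, and she keeps a representative. Any other ballot of hers would leave one of her candidates unnamed. ∎

For comparison, Proposition 1 shows that LV has threshold above $1/3$ when $l>k/2$ and $k+l$ divides $n$. For $k=4$, $l=2$ and $n=3$, LV can exclude a voter, as at the profile $(\{a,b\},\{c,d\},\{e\})$ with ties broken against $e$. The second rule never does.

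## 8 Conclusions

The failure of LV to be proportional is not a defect of its simple count. With short ballots and many voters, every deterministic, weakly efficient and strategyproof count of the same ballots excludes minorities of essentially the same size. An organization that wants to keep these properties and protect substantially smaller groups must lower the ballot limit or enlarge the committee.

Three questions remain open. First, is $l/(k+l)$ exactly the best threshold as $n\to\infty$, whenever $l\le k/2$? Our bounds leave a gap of $O(l\log k)$ in the denominator, with a large constant. Second, does Theorem 4 hold if voters may manipulate only by dropping candidates? Lemma 5 also uses deviations by voters who name a single candidate. Third, can a randomized rule that is strategyproof in expectation do better on limited ballots?

## References

[1] H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, and T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare*, 48, 2017.

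[2] S. Barberà and B. Peleg. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare*, 7, 1990.

[3] B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics*, 1, 1980.

[4] T. Delemazure, T. Demeulemeester, M. Eberl, J. Israel, and P. Lederer. Strategyproofness and proportionality in party-approval multiwinner elections. *AAAI*, 2023. arXiv:2211.13567.

[5] C. L. Dodgson. *The Principles of Parliamentary Representation*. 1884.

[6] S. Janson. Thresholds quantifying proportionality criteria for election methods. arXiv:1810.06377, 2018.

[7] M. Lackner and P. Skowron. Approval-based multi-winner rules and strategic voting. *IJCAI*, 2018.

[8] D. Peters. Proportionality and strategyproofness in multiwinner elections. *AAMAS*, 2018. Corrected version: arXiv:2104.08594.

[9] D. Sinay and R. Gonen. Trading proportionality for strategic robustness in multi-winner approval voting. arXiv:2607.24676, 2026.

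[10] M. Venema-Los, Z. Christoff, and D. Grossi. Limited voting for better representation? *ECAI*, 2024. arXiv:2407.17973.
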